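# On Consistency of Nonparametric Normal Mixtures Without Independence

Claude

*Autonomous unpublished manuscript*

Posterior consistency of normal mixtures is usually studied for independent observations. We ask instead on which numerical sequences in $\mathbb R^d$ the posterior converges in $L_1$. The answer depends on the *resolution index* of the sequence: the supremum of the exponents $a$ for which the cell frequencies on a grid of mesh $n^{-a}$ approach the true cell probabilities in total variation. We consider spherical kernels whose standard deviation falls below $s$ with prior probability $\exp(-s^{-\kappa+o(1)})$, under a positivity condition on the mixing prior and a tail condition on the data. The posterior is consistent when the index exceeds a critical value and inconsistent when it is smaller. With a common standard deviation and $\kappa>d$, the critical value is $1/\kappa$, for the Dirichlet process and its usual alternatives alike. For Dirichlet location–scale mixtures it is $1/(d+\kappa)$. Under the same positivity and tail conditions, we deduce that location–scale mixtures are consistent for every stationary strongly mixing sequence with a marginal density, with no assumption on the mixing rate. Mixtures with a common standard deviation have this property if and only if $\kappa>d$.

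KEY WORDS: Bayesian nonparametrics; Density estimation; Individual sequence; Mixture of Dirichlet process; Normalized random measure; Strong consistency; Strong mixing.

## 1. INTRODUCTION

Since the work of Lo (1984) and Escobar and West (1995), mixtures of normals have been the standard Bayesian tool for density estimation. Their large-sample justification rests on a thought experiment: one feeds the posterior an iid sample from a density $f_0$ and checks that it concentrates around $f_0$.

Schwartz (1965) showed that a Kullback–Leibler support condition gives weak consistency. Ghosal, Ghosh, and Ramamoorthi (1999) obtained strong, that is $L_1$, consistency for Dirichlet mixtures of normals. Lijoi, Prünster, and Walker (2005) allowed an arbitrary mixing prior, asking only for a finite mean of the prior guess and an exponentially small prior probability of small standard deviations. Location–scale and multivariate mixtures were treated by Tokdar (2006), Wu and Ghosal (2010), and Canale and De Blasi (2017). Recently Bariletto and Walker (2026) showed that, on the line and with an inverse gamma prior on the variance, Kullback–Leibler support and a logarithmic moment suffice for any mixing prior. They also noted the analogy between a posterior lower bound on the standard deviation and the bandwidth condition for a kernel estimator.

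All of these results assume independence. Yet the same models are fitted to time series, to simulation output, and to rounded or partly duplicated records. There must be a limit to this practice, because no density estimator is consistent for all ergodic sequences (Adams and Nobel 1998). General results for dependent data do not locate the limit. Ghosal and van der Vaart (2007) assume that the dependence is correctly modeled. Shalizi (2009) allows misspecification, but takes uniform convergence of log-likelihood ratios over sieves as a hypothesis.

In this article we locate the limit, up to one boundary case. Like Nobel, Morvai, and Kulkarni (1998), who studied a non-Bayesian estimator, we regard the data as a fixed sequence. We attach one number to the sequence and one to the prior, and prove that the posterior is consistent if the first is larger and inconsistent if it is smaller. The prior's number depends on the dimension, on whether the kernels share their standard deviation, and on the prior tail of that standard deviation near zero. Thus the tail condition of Lijoi et al., introduced to control entropy, also determines which departures from independence the model tolerates.

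We then settle the case of strongly mixing sequences, with no condition on the mixing rate. Here the two standard models behave differently. With inverse gamma priors on the variances, and under our positivity and tail conditions, the location–scale model is consistent for all such sequences in every dimension. The common-variance model is consistent for all of them only in dimension one.

Section 2 contains the models, the results, and some illustrations. Section 3 contains the proofs.

## 2. THE CONSISTENCY RESULTS

### 2.1 The Bayesian Normal Mixture Models

Let $\phi_\sigma$ be the $\mathrm N(0,\sigma^2I)$ density on $\mathbb R^d$, and let $\|\cdot\|$ be the $L_1$-norm. We consider two priors $\Pi$ for a density $f$.

*Model I (common standard deviation).* Here $f=\phi_\sigma*P$, where $\sigma\sim\mu$ and $P\sim\Lambda$ are independent.

*Model II (location–scale).* Here $f=\int\phi_\sigma(\cdot-\theta)\,P(\mathrm d\theta,\mathrm d\sigma)$, where $P$ is a Dirichlet process with total mass $b>0$ and prior guess $P_0$. We write $\mu$ for the $\sigma$-marginal of $P_0$.

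In both models we assume that, for some $\kappa\in(0,\infty)$,

$$\mu(0,s]=\exp\{-s^{-\kappa+o(1)}\}\qquad\text{as }s\downarrow0. \tag{1}$$

An inverse gamma prior on $\sigma^2$ has $\kappa=2$. The tail $\exp(-\gamma/s)$ in condition (b) of Lijoi et al. has $\kappa=1$. We also assume throughout the following positivity conditions.

**(A)** *In Model I*, there is $p>0$ with the following property. For each $\eta\in(0,1)$ there is $c<\infty$ such that

$$\Lambda\{P(C_j)\ge(1-\eta)w_j\text{ for all }j\le N\}\ge\exp\Big\{-c\sum_{j=1}^N\big(\log(N/\ell)+|z_j|^p\big)\Big\}$$

for all $N$, all probability vectors $w$, and all disjoint cubes $C_1,\dots,C_N$ with common side $\ell\le1/2$ and centers $z_j$.

**(B)** *In Model II*, $P_0$ has a density $p_0$. For all $R<\infty$ and $\kappa'>\kappa$, we have $\inf_{|\theta|\le R}p_0(\theta,\sigma)\ge\exp(-\sigma^{-\kappa'})$ for all small $\sigma$.

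Given points $x_1,x_2,\dots$ in $\mathbb R^d$, put

$$L_n(f)=\prod_{i=1}^nf(x_i),\qquad m_n=\int L_n\,\mathrm d\Pi,\qquad \mathrm d\Pi_n=L_n\,\mathrm d\Pi/m_n .$$

Condition (1) makes $m_n$ finite, even if some points coincide. Let $E_n$ denote expectation under the posterior $\Pi_n$, let $\hat f_n=E_nf$, and let $\bar f$ be the prior mean of $f$. The posterior is *consistent at $f_0$* along the sequence if $\Pi_n\{\|f-f_0\|>\varepsilon\}\to0$ for all $\varepsilon>0$. Our tail condition on the data is the following.

**(T)** The averages $n^{-1}\sum_{i\le n}\psi(x_i)$ are bounded, where $\psi(x)=|x|^q$ for some $q>p$ in Model I, and $\psi=\log^+(1/\bar f)$ in Model II.

### 2.2 A Threshold for Strong Consistency

Let $F_n$ be the empirical distribution of $x_1,\dots,x_n$, and write $F_ng=\int g\,\mathrm dF_n$. Let $F_0$ have density $f_0$. Denote by $\mathcal D(h)$ the partition of $\mathbb R^d$ into dyadic cubes with side in $(h/2,h]$, and set

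$$\Delta_n(h)=\sum_{C\in\mathcal D(h)}|F_n(C)-F_0(C)| .$$

This quantity does not decrease when the partition is refined. The *resolution index* of the sequence relative to $f_0$ is

$$r=\sup\{a>0:\Delta_n(n^{-a})\to0\},$$

with $\sup\emptyset=0$. Always $r\le1/d$, because for $a>1/d$ the total volume of the occupied cubes tends to zero. Define

$$r_*=\frac1\kappa\ \text{ in Model I},\qquad r_*=\frac1{d+\kappa}\ \text{ in Model II}.$$

**Theorem 1.** *Consider Model I under (1) and (A) with $\kappa>d$, or Model II under (1) and (B). Let $f_0$ be any density and $(x_i)$ any sequence satisfying (T).*

*(a) If $r>r_*$, the posterior is consistent at $f_0$. Moreover, $\Pi_n\{\|f-f_0\|>\varepsilon\}$ tends to zero exponentially fast for each $\varepsilon>0$.*

*(b) If $r<r_*$, then $\|\hat f_n-f_0\|$ does not tend to zero. In particular, the posterior is not consistent at $f_0$.*

No smoothness, boundedness, or Kullback–Leibler condition is imposed on $f_0$. The theorem does not decide the case $r=r_*$.

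A stationary sequence $(X_i)_{i\in\mathbb Z}$ is *strongly mixing* (Rosenblatt 1956) if $\alpha(m)\to0$. Here $\alpha(m)$ is the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over events $A$ determined by $(X_i)_{i\le0}$ and $A'$ determined by $(X_i)_{i\ge m}$.

**Theorem 2.** *Assume (1), together with (A) in Model I and (B) in Model II. Let $f_0$ be any density with $\int\psi f_0<\infty$, for $\psi$ as in (T).*

*(a) In Model II, and in Model I with $\kappa>d$, the posterior is almost surely consistent at $f_0$ for every stationary strongly mixing sequence with marginal density $f_0$.*

*(b) In Model I with $\kappa\le d$, there is a stationary strongly mixing sequence with marginal density $f_0$ for which, almost surely, $\Pi_n\{\|f-f_0\|\le\varepsilon\}\to0$ for every $\varepsilon<2$.*

On the line, therefore, the tail $\exp(-\gamma/s)$ just fails to protect against strong mixing, however large $\gamma$ is, whereas $\exp(-s^{-1-\delta})$ succeeds for every $\delta>0$. The sequence in part (b) works by repeating its values at widely separated times.

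### 2.3 Illustrations

We begin with the priors. In Model I, let $P_0$ be a distribution on $\mathbb R^d$ with a density bounded below by $\exp\{-C(1+|\theta|^p)\}$. One may take $p=2$ for a normal distribution and any $p>0$ for a Student distribution. We show in Section 3.5 that (A) holds in the following cases, drawn from the families considered by Lijoi et al.

1. *Normalized random measures with independent increments*, homogeneous or not, whose Poisson intensity is at least $\rho(v)\,\mathrm dv\,P_0(\mathrm d\theta)$, where $\inf_{(0,M]}\rho>0$ for every $M$. These include the Dirichlet, normalized inverse Gaussian, and normalized generalized gamma processes.
2. *Stick-breaking priors* with iid atoms from $P_0$ and independent $\mathrm{beta}(a_j,b_j)$ proportions, where $c\le a_j\le C$ and $c\le b_j\le Cj$ for positive constants $c,C$. These include the two-parameter Poisson–Dirichlet process.
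3. *Beta–Stacy processes* on the line (Walker and Muliere 1997), centered at $P_0$, with a precision function bounded away from zero and infinity.

In Model II, a normal–inverse gamma prior guess satisfies (1) and (B) with $\kappa=2$. Then $\bar f$ is a Student density, and (T) asks only for bounded averages of $\log(1+|x_i|)$. Hence the Escobar–West model with fixed hyperparameters is consistent for every stationary strongly mixing sequence with a marginal density and a logarithmic moment.

We turn to the data. In the next three examples $d=1$ and $\kappa=2$, so $r_*=1/2$ in Model I and $r_*=1/3$ in Model II.

*Rounding.* Take an iid sequence satisfying (T), and round its $i$th term down to the left endpoint of its cell in $\mathcal D(i^{-\beta})$, where $0<\beta<1$. For $a<\beta$, only $o(n)$ points change their cell in $\mathcal D(n^{-a})$. For $a>\beta$, the occupied cells in any bounded set have vanishing total length. Since the unrounded sequence has index 1 (Lemma 5), we get $r=\beta$. So the critical recording precision is $n^{-1/2}$ for Model I and $n^{-1/3}$ for Model II.

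*A deterministic orbit.* Let $x_i$ be the fractional part of $i\zeta$, and let $f_0$ be uniform on $[0,1]$. Suppose that the irrational number $\zeta$ has finite type $\gamma$, the supremum of the $\gamma'$ for which $|\zeta-k/j|\le j^{-1-\gamma'}$ has infinitely many solutions. The discrepancy of the first $n$ points is $O(n^{-1/\gamma+\delta})$ for every $\delta>0$ (Kuipers and Niederreiter 1974, chap. 2), so $r\ge1/\gamma$. For each solution $k/j$, the first $\lfloor j^{\gamma'}/10\rfloor$ points lie within $1/(10j)$ of the multiples of $1/j$, so $r\le1/\gamma$. Thus Model I is consistent for $\gamma<2$ and inconsistent for $\gamma>2$. For Model II the change occurs at $\gamma=3$.

*Contamination.* Changing $o(n)$ of the first $n$ points does not affect $r$, so consistency in Theorem 1(a) survives any such change that respects (T). This would be false if (A) were replaced by Kullback–Leibler support. To see it, take a uniform sample on $[0,1]$, and reset its terms to $1/2$ along a set of indices containing about $n/\sqrt{\log n}$ of the first $n$. Let $P=F_0$ with probability $1/2$, and otherwise let $P=(\delta_2+P')/2$, where $P'$ is a Dirichlet process with normal prior guess.

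The first alternative puts $f_0$ in the Kullback–Leibler support and has likelihood at most 1. Under the second, (A) for $P'$ gives an event of prior probability $e^{-o(n)}$ on which $\sigma\asymp n^{-1/4}$, $f\ge c$ on $[0,1]$, and $f(1/2)\ge cn^{1/4}$. The marginal likelihood of the second alternative therefore diverges. The posterior concentrates on it, although all its densities give $[0,1]$ mass at most $3/4$.

## 3. THE PROOFS

The main step is to show that, under the posterior, mixing $f$ with other kernels of a suitable width cannot raise the likelihood exponentially. This is a version of the comparison between marginal and maximized likelihoods used in universal prediction (Cesa-Bianchi and Lugosi 2006, chap. 9). Both halves of Theorem 1 follow from it.

### 3.1 Preliminary Results

We assume (T). Constants $C$ may change from line to line, and inequalities are asserted for all large $n$. Put $\omega_n=\exp\{-(\log n)^2/2\}$, which decays faster than any power of $n$. Since $\phi_\sigma(y)$ increases in $\sigma$ for $\sigma<|y|/\sqrt d$,

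$$\phi_\sigma(y)\le\phi_s(0)\,\omega_n\qquad\text{if }\sigma\le s\text{ and }|y|\ge s\log n. \tag{2}$$

Let $W=\phi_\sigma(0)$ in Model I and $W=\int\phi_\sigma(0)\,\mathrm dP$ in Model II, so that $f\le W$.

**Lemma 1.** *If $\Pi(A_n)\le\exp(-n^{1+\delta})$ for some $\delta>0$, then $\int_{A_n}W^n\,\mathrm d\Pi\le e^{-n}m_n$. In particular, $\Pi_n(A_n)\le e^{-n}$.*

*Proof.* By (1), $\int\exp(\sigma^{-\kappa/2})\,\mathrm d\mu<\infty$. Hence, using Jensen's inequality in Model II,

$$\int W^{2n}\,\mathrm d\Pi\le\int\sigma^{-2dn}\,\mathrm d\mu\le e^{Cn\log n}.$$

By the Cauchy–Schwarz inequality, it remains to show that $m_n\ge e^{-Cn\log n}$.

In Model I, apply (A) with $\eta=1/2$ and equal weights to the occupied cubes of $\mathcal D(1/2)$, and restrict $\sigma$ to a compact subinterval of $(0,\infty)$ of positive mass. By (T), this event has probability at least $e^{-Cn\log n}$, and on it $f(x_i)\ge1/(Cn)$ for all $i\le n$.

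In Model II, keep only the term of the Pólya urn expansion in which all latent parameters are distinct. It equals $\prod_{i\le n}b\bar f(x_i)/(b+i-1)$, and (T) gives the bound. ∎

**Lemma 2.** *Fix $\eta\in(0,1)$. Let $Y$ be a nonempty set of at most $n$ points, and let $\sigma>0$. Let $C_1,\dots,C_N$ be the cubes of a grid of side $\ell=\sigma/(\log n)^2$ that meet the $(\sigma\log n)$-neighborhood of $Y$. Given a measure $H$ of mass at most 1, put $w_j=H(C_j)+\eta/N$. For $n\ge n_0(\eta,d)$,*

$$\sum_jw_j\inf_{\theta\in C_j}\phi_\sigma(y-\theta)\ge(1-\eta)\,\phi_\sigma*H(y)\qquad(y\in Y).$$

*Proof.* If $|y-\theta|<\sigma\log n$, moving $\theta$ within its cube changes $\log\phi_\sigma(y-\theta)$ by $O(1/\log n)$. By (2), the remaining $\theta$ contribute at most $\phi_\sigma(0)\omega_n$ to $\phi_\sigma*H(y)$. This is covered by the extra weight $\eta/N$ on the cube containing $y$, because $N\le Cn(\log n)^{3d}$. ∎

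We also need an elementary fact about stick-breaking. Let $w_1,\dots,w_N\ge0$ have sum less than 1, and define $v_j$ by $e^{-v_1-\dots-v_j}=1-w_1-\dots-w_j$. If

$$v_j+\frac\eta{2N}\le u_j\le v_j+\frac\eta N\qquad(j\le N), \tag{3}$$

then the weights $\pi_j=(1-e^{-u_j})e^{-u_1-\dots-u_{j-1}}$ satisfy

$$\pi_j\ge e^{-\eta}w_j,\qquad 1-\sum_j\pi_j\ge e^{-\eta}\Big(1-\sum_jw_j\Big). \tag{4}$$

From now on, $B$ denotes a cube $[-R,R)^d$ with $R$ a positive integer. Let $s_n>0$ satisfy $s_n\log n\to0$. Put $\tau=\min(\sigma,s_n)$ in Model I and $\tau=s_n$ in Model II. For a measure $H$ on $\mathbb R^d$ of mass $|H|\le1/2$, define

$$f_H=(1-|H|)f+1_B\cdot(\phi_\tau*H).$$

We allow $H$ to depend on the data and, measurably, on the parameters of $f$. Call $(s_n)$ *attainable* if, for every $B$ and uniformly over such choices of $H$,

$$E_n\frac{L_n(f_H)}{L_n(f)}=\frac1{m_n}\int L_n(f_H)\,\mathrm d\Pi\le e^{o(n)}. \tag{5}$$

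**Lemma 3.** *(i) In Model I, suppose that $\mu(0,s_n]\ge e^{-o(n)}$. Suppose also that, for some $a'>1/\kappa$, the number $K_n$ of cubes of $\mathcal D(n^{-a'})$ occupied by $x_1,\dots,x_n$ satisfies $K_n(\log n)^k/n\to0$ for every $k$. Then $(s_n)$ is attainable.*

*(ii) In the setting of Theorem 1, $s_n=n^{-a}$ is attainable for every $a\in(0,r_*)$.*

*Proof.* (i) The class $\{\phi_\sigma*Q\}$, with $Q$ ranging over probability measures, is convex and grows as $\sigma$ decreases. Let $L_n^*(\sigma)$ be the supremum of $L_n$ over this class. Then $L_n^*$ is nonincreasing and $L_n(f_H)\le L_n^*(\tau)$.

Put $t_n=n^{-a'}$, and let $I$ index one data point from each occupied cube of $\mathcal D(t_n)$. For $\sigma\in[t_n,s_n]$, consider the cubes of Lemma 2 with $Y=\{x_1,\dots,x_n\}$. Each lies within $2\sigma\log n$ of some $x_i$ with $i\in I$, and each such point accounts for at most $C(\log n)^{3d}$ cubes. By Hölder's inequality and (T),

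$$\sum_j\big(\log(N/\ell)+|z_j|^p\big)\le C(\log n)^{3d+1}\sum_{i\in I}(1+|x_i|^p)\le Cn(\log n)^{3d+1}(K_n/n)^{1-p/q}=o(n).$$

Given $Q$, take the weights of Lemma 2 with $H=Q$, normalize them, and apply (A). Their sum before normalization is at most $1+\eta$. So, with $\Lambda$-probability at least $e^{-o(n)}$,

$$\phi_\sigma*P(x_i)\ge\frac{(1-\eta)^2}{1+\eta}\,\phi_\sigma*Q(x_i)\qquad(i\le n).$$

As $\eta$ is arbitrary, $L_n^*(\sigma)\le e^{o(n)}\int L_n(\phi_\sigma*P)\,\Lambda(\mathrm dP)$ uniformly on $[t_n,s_n]$. Hence $J_n:=\int_{[t_n,s_n]}L_n^*\,\mathrm d\mu\le e^{o(n)}m_n$. By monotonicity of $L_n^*$,

$$\int L_n(f_H)\,\mathrm d\Pi\le\int_{\sigma<t_n}W^n\,\mathrm d\mu+J_n+\frac{J_n}{\mu[t_n,s_n]} .$$

Since $a'\kappa>1$, Lemma 1 bounds the first term, and $\mu[t_n,s_n]\ge e^{-o(n)}$. This proves (5).

(ii) In Model I, take $a'\in(1/\kappa,1/d)$ and $\delta>0$ with $(a'+\delta)d<1$. By (T), only $O(n^{1-\delta q})$ points have $|x_i|>n^\delta$. So $K_n=O(n^{(a'+\delta)d}+n^{1-\delta q})$. Since $a\kappa<1$, part (i) applies.

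In Model II, fix $\eta\le1/4$, and take the cubes of Lemma 2 with $\sigma=s_n$ and $Y$ the set of data points in $B$. (If $Y$ is empty, then $L_n(f_H)\le L_n(f)$.) These cubes lie in a fixed bounded set, so $N\le Cs_n^{-d}(\log n)^{2d}$. By Sethuraman (1994),

$$\tilde P=\sum_{j\le N}\pi_j\delta_{(\theta_j,\sigma_j)}+\Big(1-\sum_{j\le N}\pi_j\Big)P \tag{6}$$

has the same law as $P$. Here the $u_j$ defining the $\pi_j$ are exponential with rate $b$, the atoms have law $P_0$, and all these variables and $P$ are independent.

Given $P$, and hence $H$, take $w_j$ from Lemma 2. Then $\sum_jw_j\le|H|+\eta\le3/4$. Consider the event that (3) holds and that $(\theta_j,\sigma_j)\in C_j\times[s_n,(1+\eta)s_n]$ for every $j$. Choose $\kappa'>\kappa$ with $a(d+\kappa')<1$. By (B), the conditional probability of this event is at least

$$\exp\{-N(s_n^{-\kappa'}+C\log n)\}=e^{-o(n)}.$$

On the event we have $\phi_{\sigma_j}\ge(1+\eta)^{-d}\phi_{s_n}$. So (4) and Lemma 2 show that the density $\tilde f$ directed by $\tilde P$ satisfies

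$$\tilde f(x_i)\ge e^{-\eta}(1-2\eta)(1+\eta)^{-d}f_H(x_i)\qquad(i\le n).$$

Multiply over $i$, take expectations, and let $\eta\downarrow0$ to obtain (5). ∎

The next lemma says that the posterior must follow the data down to any attainable scale. Write $U^h$ for the open $h$-neighborhood of $U$.

**Lemma 4.** *Let $(s_n)$ be attainable, and put $h_n=s_n\log n$. For every $B$ and all Borel sets $U_n\subset B$,*

$$F_n(U_n)\le\int_{U_n^{2h_n}}\hat f_n+o(1).$$

*Proof.* Write $U=U_n$ and $U'=U_n^{h_n}$. The kernels of $f$ with standard deviation at least $\tau$ add up to $\phi_\tau*Q$ for a measure $Q$ of mass at most 1. In Model II, let $V=U'\times(0,s_n)$, and let $f_V$ be the part of $f$ coming from $V$. In Model I, read $f_V$ and $P(V)$ as zero. For $\eta\le1/4$, take

$$H=\eta\,(Q|_{U'}+\eta F_n).$$

The function $f-f_V-\phi_\tau*(Q|_{U'})$ is a mixture of kernels centered outside $U'$ with standard deviation at most $\tau$. By (2), its value at any $x_i\in U$ is at most $\phi_\tau(0)\omega_n\le\eta\,\phi_\tau*F_n(x_i)$. Hence, with $u=1_U(1-f_V/f)\in[0,1]$, we have at every data point

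$$f_H/f\ge1+\eta\{u-Q(U')\}-\eta^2 .$$

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, it follows that $\log(f_H/f)\ge\eta\{u-Q(U')\}-5\eta^2$ there. By (5) and Jensen's inequality, $E_nF_n\log(f_H/f)\le o(1)$. Therefore

$$F_n(U)\le E_nQ(U')+E_nF_n(f_V/f)+5\eta+o(1).$$

In Model II, $f_V(x_i)/f(x_i)$ is the conditional probability, given $P$ and the data, that the $i$th latent parameter lies in $V$. Given the latent parameters $\vartheta_i$, the posterior of $P$ is Dirichlet with parameter $bP_0+\sum_i\delta_{\vartheta_i}$ (Antoniak 1974). Thus $E_nF_n(f_V/f)\le(1+b/n)E_nP(V)$.

Finally, $Q(U')+P(V)$ is the weight of kernels centered in $U'$ with standard deviation at most $s_n$. Each of them gives $U^{2h_n}$ mass $1-o(1)$, uniformly. So $Q(U')+P(V)\le\int_{U^{2h_n}}f+o(1)$. Let $\eta\downarrow0$. ∎

### 3.2 Proof of Theorem 1

*Part (a).* Choose $r_*<a_1<a_2<r$, and put $t=n^{-a_1}$. We first claim that, outside a set to which Lemma 1 applies,

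$$f=f_1+f_2,\qquad f_1=\phi_t*Q,\qquad f_2\ge0,\qquad f_2\le1/n\ \text{ outside }V, \tag{7}$$

where $Q$ is a measure and $V$ is a union of cubes of $\mathcal D(n^{-a_2})$ whose volume tends to zero uniformly in $f$.

In Model I, discard $\{\sigma<t\}$ and take $f_2=0$ and $V=\emptyset$.

In Model II we truncate the stick-breaking series, as Shen, Tokdar, and Ghosal (2013) do. Let $f_2$ collect the kernels with $\sigma<t$. Because $a_1(d+\kappa)>1$, we can choose $\beta>0$ with $1-a_1\kappa<\beta<a_1d$. Put $M=\lceil n^\beta\rceil$. The probability that at least $M$ of the first $n^3$ atoms have $\sigma<t$ is at most

$$\{n^3\mu(0,t]\}^M=\exp(-n^{\beta+a_1\kappa+o(1)}).$$

By Markov's inequality, the probability that the later atoms contribute more than $1/(2n)$ to $W$ is at most $Cn\{b/(b+1)\}^{n^3}$. Discard both events. By (2), $f_2\le1/n$ outside at most $M$ balls of radius $t\log n$. The cubes meeting these balls have total volume $O(n^{\beta-a_1d}(\log n)^d)=o(1)$. This proves (7). Since $\Delta_n(n^{-a_2})\to0$ and $F_0$ has a density, $F_n(V)\to0$ uniformly.

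We now use the convexity device of Pfanzagl (1988) and van de Geer (1993), which replaces a likelihood ratio by a bounded function. Fix $\varepsilon\in(0,2)$. Choose $f^*=\phi_{\sigma_0}*F_0$ and $B$ so that

$$\|f^*-f_0\|+F_0(B^c)\le\varepsilon^2/512 .$$

Take an attainable sequence from Lemma 3(ii). As $\tau\le\sigma_0$ eventually, there is a measure $H$ of mass $1/2$ with $\phi_\tau*H=f^*/2$. Then $f_H=(f+1_Bf^*)/2$ and $f/f_H\le2$. Put $g=2f_1/(f_1+f^*)$. Since $f^*$ is bounded away from zero on $B$, we have $f/f_H\le g+C/n$ on $B\setminus V$.

Splitting the integral for $\nabla f_1$ at distance $t\log n$ gives

$$|\nabla f_1|\le t^{-1}(\log n)\{f_1+\phi_t(0)\omega_n\}.$$

Hence $|\nabla g|\le2(|\nabla f_1|+|\nabla f^*|)/(f_1+f^*)\le Cn^{a_1}\log n$ on $B$. So the oscillation of $g$ on each cube of $\mathcal D(n^{-a_2})$ in $B$ tends to zero. Uniformly over $f$ satisfying (7), it follows that

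$$F_n(f/f_H)\le\int gf_0+2F_0(B^c)+o(1)\le\int gf^*+\frac{\varepsilon^2}{256}+o(1).$$

By the Cauchy–Schwarz inequality,

$$\int gf^*=\frac12\int(f_1+f^*)-\frac12\int\frac{(f_1-f^*)^2}{f_1+f^*}\le1-\frac14\|f_1-f^*\|^2 .$$

Also $\|f_2\|=\int(f^*-f_1)$, so $\|f-f^*\|\le2\|f_1-f^*\|$. If $\|f-f_0\|>\varepsilon$, then $\|f_1-f^*\|\ge\varepsilon/4$, and therefore $F_n(f/f_H)\le1-\varepsilon^2/128$. The inequality between arithmetic and geometric means gives $L_n(f)\le e^{-n\varepsilon^2/128}L_n(f_H)$. By (5) and Lemma 1,

$$\Pi_n\{\|f-f_0\|>\varepsilon\}\le e^{-n\varepsilon^2/128+o(n)}+e^{-n}.$$

*Part (b).* Suppose that $\|\hat f_n-f_0\|\to0$, as is the case if the posterior is consistent. We show that $r\ge r_*$.

Let $0<a<a'<r_*$, and use the attainable sequence $s_n=n^{-a'}$. Let $U_n$ be the union of the cubes $C\subset B$ of $\mathcal D(n^{-a})$ with $F_n(C)>F_0(C)$. Since $h_nn^a\to0$, the volume of $U_n^{2h_n}\setminus U_n$ tends to zero. Lemma 4 then gives $F_n(U_n)\le F_0(U_n)+o(1)$, and so

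$$\Delta_n(n^{-a})=2\sum_C\{F_n(C)-F_0(C)\}_+\le2F_n(B^c)+o(1).$$

In both models $\psi(x)\to\infty$ as $|x|\to\infty$. (In Model II, $\bar f(x)\to0$ by dominated convergence.) So (T) makes $(F_n)$ tight. Letting $B$ increase gives $\Delta_n(n^{-a})\to0$. ∎

### 3.3 Two Auxiliary Facts on Strong Mixing

The next two lemmas concern only the data. Results such as those of Tran (1989) and Hang, Steinwart, Feng, and Suykens (2018) impose a rate of mixing, so we give proofs.

**Lemma 5.** *A stationary strongly mixing sequence with marginal density $f_0$ has $r=1/d$ almost surely.*

*Proof.* We use the covariance inequality of Dehling and Philipp (1982). If $\xi$ and $\xi'$ take values in the unit ball of a separable Hilbert space and are determined by $(X_i)_{i\le0}$ and $(X_i)_{i\ge m}$ respectively, then

$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le10\,\alpha(m). \tag{8}$$

*Step 1: a bound in mean.* Fix a partition with at most $2^k$ cells and cell probabilities $p=(p_c)$. Let $q_t$ and $q_t^-$ be the vectors of relative frequencies of $X_1,\dots,X_{2^t}$ and of $X_{1-2^t},\dots,X_0$. Their average has the law of $q_{t+1}$. Put $D(q)=1-\langle\sqrt q,\sqrt p\rangle$. This function is convex, takes values in $[0,1]$, and satisfies $\|q-p\|_1\le\sqrt{8D(q)}$.

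Shifting a block by $m$ places moves $\sqrt{q_t}$ by at most $(2m2^{-t})^{1/2}$ in Euclidean norm. Taking $m=\lceil2^{t/2}\rceil$ in (8) gives

$$E\Big\langle\sqrt{q_t^-},\sqrt{q_t}\Big\rangle\le\|E\sqrt{q_t}\|_2^2+e_t,$$

where $e_t\to0$ does not depend on the partition.

Let $\mathrm{Ent}$ denote entropy in bits. The bound $\mathrm{Ent}(u,1-u)\le2\sqrt{u(1-u)}$ (Lin 1991), applied cell by cell, yields

$$\mathrm{Ent}\Big(\frac{q+q'}2\Big)-\frac{\mathrm{Ent}(q)+\mathrm{Ent}(q')}2\ge1-\langle\sqrt q,\sqrt{q'}\rangle .$$

Apply this to $q_t$ and $q_t^-$, take expectations, and sum over $t<T$. Since $\mathrm{Ent}(q_0)=0$ and $E\,\mathrm{Ent}(q_T)\le\mathrm{Ent}(p)$,

$$\sum_{t<T}\big(1-\|E\sqrt{q_t}\|_2^2\big)\le\mathrm{Ent}(p)+\sum_{t<T}e_t. \tag{9}$$

By the Cauchy–Schwarz inequality, $(E\sqrt{q_{t,c}})^2\le p_c\Pr(q_{t,c}>0)\le p_c\min(1,2^tp_c)$. So, for $T>k$, the terms with $t<k$ on the left of (9) add up to at least

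$$\sum_cp_c\sum_{t<k}(1-2^tp_c)_+\ge\sum_cp_c\min\{k,\log_2(1/p_c)\}-2\ge\mathrm{Ent}(p)-3 .$$

The last step uses $p_c\log_2^+\{1/(2^kp_c)\}\le2^{-k}$. Each remaining term is at least $ED(q_t)$, because $E\sqrt{q_{t,c}}\le\sqrt{p_c}$. Thus

$$\sum_{k\le t<T}ED(q_t)\le3+\sum_{t<T}e_t. \tag{10}$$

Convexity also gives $ED(q_{t+1})^2\le ED(q_t)^2-\frac14E\{D(q_t)-D(q_t^-)\}^2$, so that

$$\sum_tE\{D(q_t)-D(q_t^-)\}^2\le4. \tag{11}$$

*Step 2: almost sure convergence along a subsequence.* Fix $a<1/d$, a cube $B$, and $\eta>0$ with $(1+\eta)^2ad<1$. Put $l_j=\lceil(1+\eta)^j\rceil$. Let the $j$th partition consist of $B^c$ and the dyadic cubes of side $2^{-l_j}$ in $B$. It has at most $2^{k_j}$ cells, where $k_j=dl_j+O(1)$.

For this partition, let $Z_j$ be the average of $D(q_t)$ over $k_j\le t<T_j:=\lceil(1+\eta)k_j\rceil$. By (10), $EZ_j\to0$. We show that $Z_j\to0$ almost surely.

Fix $m$. Define $Z_j^-$ in the same way from the $q_t^-$, and $Z_j^+$ from $X_{m+1},X_{m+2},\dots$. By (11),

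$$E|Z_j^+-Z_j^-|\le2(\eta k_j)^{-1/2}+(2m2^{-k_j})^{1/2}.$$

This is summable, so $R_J:=\sum_{j\ge J}E|Z_j^+-Z_j^-|\to0$.

Let $N^\pm$ be the first $j\ge J$ with $Z_j^\pm>\lambda$, and $\infty$ if there is none. If $N^+\ne N^-$, then $\lambda$ lies between $Z_j^+$ and $Z_j^-$ for some $j\ge J$. Integrating over $\lambda$, we find for any $\varepsilon>0$ a level $\lambda\in[\varepsilon,2\varepsilon]$ with $\Pr(N^+\ne N^-)\le R_J/\varepsilon$. Applying (8) to the vectors $(1\{N^\pm=j\})_{j\ge J}$ in $\ell_2$ gives

$$\Pr(N^+=N^-<\infty)\le\sum_j\Pr(N^+=j)\Pr(N^-=j)+10\alpha(m).$$

Since $(Z_j^+)$ has the law of $(Z_j)$, Markov's inequality yields

$$\Pr\Big(\sup_{j\ge J}Z_j>2\varepsilon\Big)\le\frac{R_J+\sup_{j\ge J}EZ_j}\varepsilon+10\alpha(m).$$

Let $J\to\infty$ and then $m\to\infty$.

*Step 3: all sample sizes.* Let $j=j(n)$ be the least index with $2^{-l_j}\le n^{-a}$. By the choice of $\eta$, $2^{T_j}/n\to0$. Let $\hat p_n$ be the frequency vector of $X_1,\dots,X_n$ for the $j$th partition, and let $\Theta$ be the shift. For $t<T_j$, the vector $\hat p_n$ is within $\ell_1$-distance $2^{T_j}/n$ of $n^{-1}\sum_{i=0}^{n-1}q_t\circ\Theta^i$. Averaging over $t$ gives

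$$\|\hat p_n-p\|_1\le\frac{2^{T_j}}n+\frac1n\sum_{i=0}^{n-1}\sqrt{8Z_j}\circ\Theta^i .$$

Following Breiman (1957), bound $Z_j$ by $\sup_{j\ge J}Z_j$, apply the ergodic theorem, and let $J\to\infty$. The right side tends to zero almost surely. Hence $\limsup_n\Delta_n(n^{-a})\le2F_0(B^c)$. Let $B\uparrow\mathbb R^d$ and $a\uparrow1/d$. ∎

**Lemma 6.** *Let $F_0$ be a distribution and let $\varepsilon_n\to0$. There is a stationary strongly mixing sequence with marginal $F_0$ such that, almost surely, $X_1,\dots,X_n$ take at most $n^{1-\varepsilon_n}$ distinct values for all large $n$.*

*Proof.* We may assume that $\varepsilon_n\ge(\log n)^{-1/2}$ for $n\ge2$. Choose $c_z\downarrow0$ with $c_z\le1/2$ for all $z$ and $c_n\ge2\varepsilon_n$ for large $n$. Put

$$G(x)=\prod_{z=1}^x(1-c_z/z),\qquad g(z)=G(z-1)\,c_z/z .$$

Then $G(x)\le(x+1)^{-c_n}$ for $x\le n$, and $G(x)\ge1/(2\sqrt x)$ for $x\ge1$. So $g$ is a probability distribution on the positive integers, with survival function $G$ and infinite mean.

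Let $\nu$ be the stationary $\sigma$-finite renewal measure on subsets $S$ of $\mathbb Z$. Its restriction to $\{i\in S\}$ is the law of the two-sided renewal set through $i$ with gaps distributed as $g$. Take a Poisson process of triples $(S,Y,v)$ with intensity $\nu\otimes F_0\otimes\mathrm dv$, where $v>0$. Let $X_i$ be the label $Y$ of the triple with the smallest $v$ among those with $i\in S$. This sequence is stationary with marginal $F_0$.

*Number of values.* With probability at least $1-n^{-2}$, each of $X_1,\dots,X_n$ comes from a triple with $v\le3\log n$. The number of such triples for which $S$ meets $[1,n]$ is Poisson with mean

$$3\log n\sum_{x<n}G(x)\le6n^{1-c_n}\log n\le\tfrac12n^{1-\varepsilon_n}.$$

A Chernoff bound and the Borel–Cantelli lemma give the assertion.

*Mixing.* Let $\mathcal H_-$ and $\mathcal H_+$ consist of the square-integrable functions of a triple that depend on $S$ only through $S\cap(-\infty,-m]$ and $S\cap[m,\infty)$, respectively. Let $\varrho_m$ be the supremum of $\langle h_-,h_+\rangle$ over unit vectors $h_\pm\in\mathcal H_\pm$.

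For square-integrable Poisson functionals, $\mathrm{cov}(\xi,\xi')=\sum_{k\ge1}\langle T_k\xi,T_k\xi'\rangle/k!$, where $T_k\xi$ is the expected $k$th difference obtained by adding points (Last and Penrose 2011). If $\xi$ is determined by $(X_i)_{i\le-m}$ and $\xi'$ by $(X_i)_{i\ge m}$, then $T_k\xi\in\mathcal H_-^{\otimes k}$ and $T_k\xi'\in\mathcal H_+^{\otimes k}$. The $k$th inner product is at most $\varrho_m^k$ times the product of the norms in absolute value. So $|\mathrm{corr}(\xi,\xi')|\le\varrho_m$, whence $\alpha(2m)\le\varrho_m$.

It remains to show that $\varrho_m\to0$. By the Cauchy–Schwarz inequality we may ignore the marks $Y$ and $v$. Let $-x$ be the last point of $S$ in $(-\infty,0]$, and let $y+1$ be the first point in $[1,\infty)$. The pair $(x,y)$ has $\nu$-measure $g(x+y+1)$, and given it, the two sides of $S$ are independent renewal sets. Hence

$$\langle h_-,h_+\rangle=\sum_{x,y\ge0}A_-(x)A_+(y)\,g(x+y+1),$$

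where the conditional means $A_\pm$ of $h_\pm$ satisfy $\sum_xA_\pm(x)^2G(x)\le1$. Moreover,

$$g(x+y+1)\le\sqrt{G(x)G(y)}\;\frac{c_{x+y+1}}{x+y+1}.$$

By Hilbert's inequality, the terms with $x+y\ge k$ contribute at most $\pi c_k$.

For the finitely many other terms, it suffices that $A_-(x)\to0$ as $m\to\infty$ for fixed $x$, uniformly in $h_-$. Let $w$ be the conditional probability that $-x\in S$, given $S\cap(-\infty,-m]$. Then $A_-(x)=\int h_-w\,\mathrm d\nu$ and $\int w\,\mathrm d\nu=1$, so $A_-(x)^2\le\sup w$.

Whatever the past, the first point after $-m$ is $-m+j$ with probability at most $1/j$. Let $u_i$ be the probability of a renewal exactly $i$ steps after a given one. For $K<m-x$,

$$\sup w\le\sup_{i\ge K}u_i+\frac K{m-x-K}.$$

The gaps have infinite mean, so $u_i\to0$ by the renewal theorem. Thus $\sup w\to0$, and $\limsup_m\varrho_m\le\pi c_k$ for every $k$. ∎

### 3.4 Proof of Theorem 2

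A strongly mixing sequence is ergodic, so (T) holds almost surely. Part (a) follows from Lemma 5 and Theorem 1(a), since $r_*<1/d$ in the cases stated.

For part (b), let $\kappa\le d$. By (1), $\mu(0,n^{-(1-\delta)/d}]\ge e^{-o(n)}$ for each fixed $\delta\in(0,1)$. So there are positive numbers $\delta_n\to0$ such that $s_n=n^{-(1-\delta_n)/d}$ satisfies $\mu(0,s_n]\ge e^{-o(n)}$. Take the sequence of Lemma 6 with $\varepsilon_n=\delta_n+(\log n)^{-1/2}$. Eventually it occupies at most $ne^{-\sqrt{\log n}}$ cells of any partition, so $(s_n)$ is attainable by Lemma 3(i).

Apply Lemma 4 to $U_n=\{X_1,\dots,X_n\}\cap B$. The volume of $U_n^{2h_n}$ is at most

$$Cn^{1-\varepsilon_n}(s_n\log n)^d=C(\log n)^de^{-\sqrt{\log n}}\to0 .$$

So its $F_0$-probability tends to zero, while its probability under $\hat f_n$ is at least $F_0(B)-o(1)$. As $B$ is arbitrary, $\|\hat f_n-f_0\|\to2$. Since $\|\hat f_n-f_0\|\le E_n\|f-f_0\|$ and $\|f-f_0\|\le2$, the posterior mass of every ball about $f_0$ of radius less than 2 tends to zero. ∎

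### 3.5 Verification of Condition (A)

In all three cases $P_0(C_j)\ge\ell^d\exp\{-C(1+|z_j|^p)\}$. It suffices to obtain (A) with $1-\eta$ replaced by any factor tending to 1 as $\eta\downarrow0$. Constants may depend on $\eta$.

*Normalized random measures.* Choose $M$ so that the unnormalized total mass is at most $\eta M$ with probability at least $1/2$. For each $j$, split off from the Poisson intensity a piece carried by $(Mw_j,M(w_j+\eta/N)]\times C_j$, of mass $\lambda_j=cP_0(C_j)/N\le1$. With probability at least $\frac12\prod_j(\lambda_j/e)$, each piece produces exactly one jump and all the remaining mass is at most $\eta M$. Then $P(C_j)\ge w_j/(1+2\eta)$ for every $j$.

*Stick-breaking priors.* Write the $j$th proportion as $1-e^{-u_j}$. For $j\le N$, the density of $u_j$ is at least $c(1-e^{-u})^Ce^{-CNu}$. Apply (3) with the weights $(1-\eta)w_j$. On that event $u_j\ge\eta/(2N)$ and $\sum_ju_j\le\log(1/\eta)+\eta$, so its probability is at least $e^{-CN\log(2N)}$. Requiring also that the $j$th atom fall in $C_j$ costs a factor $\prod_jP_0(C_j)$, and (4) completes the argument.

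*Beta–Stacy processes.* Here $P(\theta,\infty)=e^{-\xi(\theta)}$, where $\xi$ is an increasing additive process with jump intensity

$$\frac{k(\theta)\,e^{-vk(\theta)P_0(\theta,\infty)}}{1-e^{-v}}\,\mathrm dv\,P_0(\mathrm d\theta)$$

and $k$ is the precision function. Order the $C_j$ from left to right, and let $R$ be the right endpoint of $C_N$. Jumps smaller than $v_0$ have expected sum $O(v_0)$. Larger jumps to the left of $R$ have total intensity at most $(1-e^{-v_0})^{-1}\log\{1/P_0(R,\infty)\}$. Taking $v_0$ small gives $\Pr\{\xi(R)\le\eta\}\ge\exp\{-C(1+|R|^p)\}$.

As in the first case, split off one jump in each $C_j$, with sizes satisfying (3) for the weights $(1-\eta)w_j$. Require the other jumps to the left of $R$ to sum to at most $\eta$. This event has probability of the order required in (A), and on it (4) gives $P(C_j)\ge e^{-2\eta}(1-\eta)w_j$ for every $j$. ∎

## REFERENCES

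Adams, T. M., and Nobel, A. B. (1998), "On Density Estimation From Ergodic Processes," *The Annals of Probability*, 26, 794–804.

Antoniak, C. E. (1974), "Mixtures of Dirichlet Processes With Applications to Bayesian Nonparametric Problems," *The Annals of Statistics*, 2, 1152–1174.

Bariletto, N., and Walker, S. G. (2026), "Posterior Consistency of Infinite Gaussian Mixtures With Kullback–Leibler Support," arXiv:2612.37389.

Breiman, L. (1957), "The Individual Ergodic Theorem of Information Theory," *The Annals of Mathematical Statistics*, 28, 809–811.

Canale, A., and De Blasi, P. (2017), "Posterior Asymptotics of Nonparametric Location-Scale Mixtures for Multivariate Density Estimation," *Bernoulli*, 23, 379–404.

Cesa-Bianchi, N., and Lugosi, G. (2006), *Prediction, Learning, and Games*, Cambridge: Cambridge University Press.

Dehling, H., and Philipp, W. (1982), "Almost Sure Invariance Principles for Weakly Dependent Vector-Valued Random Variables," *The Annals of Probability*, 10, 689–701.

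Escobar, M. D., and West, M. (1995), "Bayesian Density Estimation and Inference Using Mixtures," *Journal of the American Statistical Association*, 90, 577–588.

Ghosal, S., Ghosh, J. K., and Ramamoorthi, R. V. (1999), "Posterior Consistency of Dirichlet Mixtures in Density Estimation," *The Annals of Statistics*, 27, 143–158.

Ghosal, S., and van der Vaart, A. (2007), "Convergence Rates of Posterior Distributions for Noniid Observations," *The Annals of Statistics*, 35, 192–223.

Hang, H., Steinwart, I., Feng, Y., and Suykens, J. A. K. (2018), "Kernel Density Estimation for Dynamical Systems," *Journal of Machine Learning Research*, 19(35), 1–49.

Kuipers, L., and Niederreiter, H. (1974), *Uniform Distribution of Sequences*, New York: Wiley.

Last, G., and Penrose, M. D. (2011), "Poisson Process Fock Space Representation, Chaos Expansion and Covariance Inequalities," *Probability Theory and Related Fields*, 150, 663–690.

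Lijoi, A., Prünster, I., and Walker, S. G. (2005), "On Consistency of Nonparametric Normal Mixtures for Bayesian Density Estimation," *Journal of the American Statistical Association*, 100, 1292–1296.

Lin, J. (1991), "Divergence Measures Based on the Shannon Entropy," *IEEE Transactions on Information Theory*, 37, 145–151.

Lo, A. Y. (1984), "On a Class of Bayesian Nonparametric Estimates: I. Density Estimates," *The Annals of Statistics*, 12, 351–357.

Nobel, A. B., Morvai, G., and Kulkarni, S. R. (1998), "Density Estimation From an Individual Numerical Sequence," *IEEE Transactions on Information Theory*, 44, 537–541.

Pfanzagl, J. (1988), "Consistency of Maximum Likelihood Estimators for Certain Nonparametric Families, in Particular: Mixtures," *Journal of Statistical Planning and Inference*, 19, 137–158.

Rosenblatt, M. (1956), "A Central Limit Theorem and a Strong Mixing Condition," *Proceedings of the National Academy of Sciences*, 42, 43–47.

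Schwartz, L. (1965), "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10–26.

Sethuraman, J. (1994), "A Constructive Definition of Dirichlet Priors," *Statistica Sinica*, 4, 639–650.

Shalizi, C. R. (2009), "Dynamics of Bayesian Updating With Dependent Data and Misspecified Models," *Electronic Journal of Statistics*, 3, 1039–1074.

Shen, W., Tokdar, S. T., and Ghosal, S. (2013), "Adaptive Bayesian Multivariate Density Estimation With Dirichlet Mixtures," *Biometrika*, 100, 623–640.

Tokdar, S. T. (2006), "Posterior Consistency of Dirichlet Location-Scale Mixture of Normals in Density Estimation and Regression," *Sankhyā*, 68, 90–110.

Tran, L. T. (1989), "The $L_1$ Convergence of Kernel Density Estimates Under Dependence," *The Canadian Journal of Statistics*, 17, 197–208.

van de Geer, S. (1993), "Hellinger-Consistency of Certain Nonparametric Maximum Likelihood Estimators," *The Annals of Statistics*, 21, 14–44.

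Walker, S., and Muliere, P. (1997), "Beta–Stacy Processes and a Generalization of the Pólya Urn Scheme," *The Annals of Statistics*, 25, 1762–1780.

Wu, Y., and Ghosal, S. (2010), "The $L_1$-Consistency of Dirichlet Mixtures in Multivariate Bayesian Density Estimation," *Journal of Multivariate Analysis*, 101, 2411–2419.
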